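# Local safety certificates for controllable Lipschitz systems from n − m + 1 samples, and the exponential cost of convexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** A safe set computed from data should be valid for every plant that the data do not exclude. When only a Lipschitz bound $L$ on the unknown drift is available, the usual guarantees cover part of the state space with exponentially many samples. This paper shows that covering is not necessary. We consider continuous-time plants with $n$ states, a known input matrix of rank $m<n$, and noise-free samples at freely chosen states.

If the true plant has an interior equilibrium with controllable linearization, then for every $L$ there are $n-m+1$ samples that certify a safe set around it, using a controller with memory. For $L$ above an explicit threshold, fewer samples never suffice. Above the same threshold, and for every plant, a convex safe set needs at least of order $L^{n-m-1}$ samples. So does a smooth safe set with nonzero Euler characteristic. For stabilizable linear plants with $q\ge1$ uncontrollable modes, the optimal count has order $L^{q-1}$. The sets certified by few samples can be thin, and we show that some loss of size is unavoidable.

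## I. Introduction

A learning controller can be made safe by a supervisor that takes over at the boundary of a controlled invariant set [1], [2]. If the plant is partly unknown, this set must itself be justified by measurements.

Wabersich and Zeilinger [1] sought a construction that scales with the state dimension. For a linear model with an unknown Lipschitz nonlinearity, they obtain an ellipsoidal safe set from two convex programs. Their data must be dense in a region, however, so the size of the programs is still exponential in the dimension. We ask whether this much data is needed, and find that the answer depends on the shape of the safe set.

*Contributions:* Let $k=n-m$. Safe sets are compact with nonempty interior. Samples are noise-free and freely placed, and the safe controller may have memory.

1. If the true plant has an interior equilibrium with controllable linearization, then $k+1$ samples certify a safe set for every Lipschitz bound $L$ (Theorem III.4, Corollary III.5). This is exactly optimal once $L$ exceeds an explicit threshold (Theorem IV.2).
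2. Above that threshold, every plant needs $\Omega(L^{k-1})$ samples for any convex safe set, and for any $C^1$ safe set with nonzero Euler characteristic. Under the hypothesis of item 1, ellipsoids attain this order (Theorem IV.3).
3. For a stabilizable linear plant with $q\ge1$ uncontrollable modes and the origin interior to the constraints, the optimal count is $\Theta(L^{q-1})$ (Theorem IV.4).
4. For a smooth true plant, any strictly admissible trajectory that ends in an equilibrium or a cycle can be certified if its linearization is controllable on short time windows. The number of samples is polynomial in $n$, $L$ and explicit parameters of the trajectory (Theorem III.7).

In item 1, our bound on the ratio of the outer to the inner radius of the safe set is polynomial in $n$, $L$ and the conditioning of the linearization. Its degree is exponential in the controllability index. Proposition IV.5 shows that the ratio must grow with $L$ and $k$.

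*Related work:* Invariant sets are computed from Lipschitz bounds and data in [1], [3], [4], and the survey [5] discusses the exponential cost of Lipschitz-based certificates. Exponential lower bounds for estimating reachable sets appear in [6], [7]. Chain policies [8] use stored input segments, as we do, but cover the state space with exponentially many of them. Other work reduces the data by assuming monotonicity [9] or by accepting a failure probability [10]. Our notion of certification follows data informativity [11].

Several ingredients have precedents. Treating a measured velocity as available nearby, with an error proportional to distance, underlies [4]. Backup trajectories are used in predictive safety filters [12]. Generating new directions by large, fast excursions is the saturation idea of geometric control [13], and steering with positive bases goes back to Petrov [14]. Theorem IV.3 turns the obstruction of Brockett [15], extended to safety in [16], [17], into a count of samples. To our knowledge, the sample-splitting construction and the sharp counts above are new.

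*Structure of the paper:* Section II defines certification. Section III constructs certificates from few samples. Section IV proves the lower bounds and determines their sharpness. Section V concludes.

*Notation:* The Euclidean norm is $|\cdot|$ and the induced norm is $\|\cdot\|$. The closed ball of radius $a$ about $x$ is $\mathcal B_a(x)$. For a subspace $V$, $\Pi_V$ is the orthogonal projector onto $V^\perp$. The pseudoinverse of $B$ is $B^+$. The symbols $O,\Omega,\Theta$ in sample counts refer to $L\to\infty$ for a fixed plant.

## II. Problem description

As in [1], the plant is
$$\dot x=f(x)+Bu,\qquad f(x)=Ax+d(x),\tag{1}$$
with constraints $x\in\mathbb X\subseteq\mathbb R^n$ and $u\in\mathbb U\subseteq\mathbb R^m$. The matrices $A$ and $B$ are known, $B$ has rank $m\ge1$, and $k=n-m\ge1$.

**Assumption II.1.** The map $d:\mathbb R^n\to\mathbb R^n$ has Lipschitz constant $L_0$. We know a bound $L\ge L_0$ and the values of $d$ on a finite nonempty set $\mathcal D$ of *samples*.

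A plant $\tilde f(x)=Ax+\tilde d(x)$ is *consistent* if $\tilde d$ is $L$-Lipschitz and agrees with $d$ on $\mathcal D$. Every consistent plant is $\Lambda$-Lipschitz, where $\Lambda=\max\{1,\|A\|+L\}$.

**Definition II.2.** Let $\mathcal S\subseteq\mathbb X$ be compact with nonempty interior. The samples *certify* $\mathcal S$ as a *safe set* if one causal controller keeps every consistent plant in $\mathcal S$ for all time, from every initial state in $\mathcal S$. Its inputs must be measurable, locally bounded and in $\mathbb U$.

Unlike the definition in [1], this allows the controller to have memory. A learning input can be applied until the state reaches $\partial\mathcal S$, where the safe controller takes over. Our aim is to determine $N^*(L)$, the least number of samples that certify some safe set.

Some results use the following hypothesis.

**Assumption II.3.** There is $(x_e,u_e)$ in the interior of $\mathbb X\times\mathbb U$ such that $f(x_e)+Bu_e=0$, $f$ is differentiable at $x_e$, and $(Df(x_e),B)$ is controllable.

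**Remark II.4.** Assumption II.3 concerns the true plant only. A certificate must still hold for consistent plants that are nonsmooth or have no equilibrium.

## III. Safe sets from few samples

This section describes the safe sets that we use, explains the mechanism on an example, and then gives the general construction.

### A. Safe sets swept out by backup inputs

A *motion* under an input $u$ is an absolutely continuous curve with
$$|\dot x-Bu-f(p)|\le\Lambda|x-p|\quad\text{for all }p\in\mathcal D\text{ and almost all }t.\tag{2}$$
Every trajectory of a consistent plant is a motion.

**Lemma III.1.** *Let $C$ have nonempty interior and be a finite union of compact sets $C_i$. Let $u_i:[0,T]\to\mathbb U$ be bounded inputs, with $T>0$. Suppose that every motion from $C_i$ under $u_i$ stays in $\mathbb X$ and ends in $C$. Then $\mathcal D$ certifies the set $\mathcal S\supseteq C$ of all points visited by these motions.*

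*Proof.* By Grönwall's inequality, the motions are uniformly bounded and uniformly Lipschitz. The integrated form of (2) passes to uniform limits, so $\mathcal S$ is compact by the Arzelà–Ascoli theorem.

A point of $\mathcal S$ is visited at some time $t$ by a motion from some $C_i$. From that point, apply $u_i|_{[t,T]}$. For any consistent plant, the concatenated curve is again a motion from $C_i$. It therefore stays in $\mathcal S$ and ends in $C$. From then on, apply complete inputs $u_j$ one after another. ∎

### B. Motivating example

Consider $\dot z=y+d_1(x)$, $\dot y=u+d_2(x)$, with $x=(z,y)\in\mathbb R^{2k}$ and $k\ge2$. Let $w_0,\dots,w_k$ be the unit vertices of a regular simplex centered at the origin. Suppose that $d$ is measured to be zero at the points $(0,Rw_a)$.

*Convex safe sets:* The choice $d_1(x)=L\operatorname{dist}(x,\mathcal D)\,w_0$, $d_2=0$ is consistent. An equilibrium requires $y=-tw_0$ with $t=L\operatorname{dist}(x,\mathcal D)>0$. But then $\operatorname{dist}(x,\mathcal D)\ge t\sqrt{1-k^{-2}}$, which is impossible for $L\ge2$. A compact convex controlled invariant set contains an equilibrium, so no convex set is certified.

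*Switching:* For each $z$ there is an index $a$ with $z^\top w_a\le-|z|/k$. While $y=Rw_a$, every consistent plant satisfies $\frac{d}{dt}|z|\le-R/k+L|z|$. This is negative at $|z|=1$ if $R>kL$. The controller should therefore stay near the samples and cross the unknown region between them quickly. The next subsection makes this idea rigorous for every controllable pair.

### C. Construction of the samples and the controller

Fix a matrix $F$ such that $(F,B)$ is controllable, and put $T=1/\Lambda\le1$. Define
$$V_1=\operatorname{range}B,\qquad V_{j+1}=V_j+FV_j,\qquad W_j=V_{j+1}\cap V_j^\perp .$$
The controllability index $\nu$ is the first index with $V_\nu=\mathbb R^n$. For $j<\nu$, choose a linear map $G_j:W_j\to V_j$ with $\Pi_{V_j}FG_jw=w$. Set
$$Q_0=\max\{50\Lambda,\ n,\ \|F\|,\ \|B^+\|,\ \|G_1\|,\dots,\|G_{\nu-1}\|\},\qquad K=Q_0^{13^\nu}.\tag{3}$$
The exponents are not optimized.

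For $Q\ge Q_0$, a *$Q$-template* is a nonempty set $\mathcal T$ of at most $n$ points $p$ with $|p|,|Fp|\le Q$. Given a template, a subspace $V$ and a point $|x|\le1$, we use two kinds of piecewise constant signals on $[0,T]$.

A *$V$-maneuver* from $x$ is a signal $(p(t),v(t))\in\mathcal T\times V$. Its path and *defect* are
$$\phi(t)=x+\int_0^t(Fp+v),\qquad J=|\phi(T)|+\int_0^T|\phi-p| .$$

A *$V$-plan* from $x$ is a signal $\lambda(t)$ of probability vectors on $\mathcal T$. Its path and defect are
$$\zeta(t)=\Pi_Vx+\int_0^t\sum_p\lambda_p\Pi_VFp,\qquad J=|\zeta(T)|+\int_0^T\sum_p\lambda_p|\zeta-\Pi_Vp| .$$

A small defect means that the path ends near the origin and is, on average, close to the sample in use. A plan may mix samples and ignores the directions in $V$.

*Realizing a plan:* Mixtures are replaced by fast switching, and the ignored directions are corrected with $v$.

**Lemma III.2.** *Suppose that a $V$-plan over a $Q$-template has at most $Q$ pieces and defect $J$. Then there is a $V$-maneuver from the same point, over the same template, with at most $Q^7$ pieces, $|v|\le Q^7$, and defect at most $J+1/Q$.*

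*Proof.* Divide the pieces into at most $5Q^2$ cells of length at most $h=1/(4Q^2)$. In each cell, let $p(t)$ visit the points of $\mathcal T$ in turn, for the fractions $\lambda_p$ of the cell. There are $M\le5Q^3$ visits in total.

For any $v(t)\in V$, the curves $\Pi_V\phi$ and $\zeta$ are $Q$-Lipschitz and agree at the ends of each cell. Comparing both with their value at the start of the cell gives
$$\int_0^T|\Pi_V(\phi-p)|\le\int_0^T\sum_p\lambda_p|\zeta-\Pi_Vp|+2Qh .$$
The last term is $1/(2Q)$.

The velocity of $y=(I-\Pi_V)\phi$ can be assigned freely through $v$. Let $H=44Q^6$. During each visit, move $y$ straight toward $(I-\Pi_V)p(t)$ at speed $H$, and hold it there if it arrives. During the last $Q/H\le T$ units of time, use the target $0$ instead. Then $|y|\le Q$ throughout, and $y(T)=0$. Hence $\phi(T)=\zeta(T)$.

The difference $y-(I-\Pi_V)p$ has norm at most $2Q$. It is nonzero for a total time of at most $(2M+1)Q/H$. It therefore adds at most $22Q^5/H=1/(2Q)$ to the defect. Finally, $|v|\le H+Q\le Q^7$, and there are at most $2M+2\le Q^7$ pieces. ∎

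*Splitting a sample:* The next step removes the directions $W_j$ from $v$, at a cost of one sample per direction. One sample is replaced by a simplex that is invisible modulo $V_j$. The average of the simplex acts as the old sample, and its vertices supply the removed directions.

**Lemma III.3.** *Let $\mathcal T$ be a $Q$-template, $s=\dim W_j$, and $|\mathcal T|+s\le n$. There is a $Q^{13}$-template $\mathcal T'$ with $|\mathcal T'|\le|\mathcal T|+s$ and the following property. Every $V_{j+1}$-maneuver over $\mathcal T$ with $|v|\le Q^7$ and defect $J$ yields a $V_j$-plan over $\mathcal T'$, from the same point and with the same pieces, whose defect is at most $J+1/Q$.*

*Proof.* Write $\Pi=\Pi_{V_j}$, $\varepsilon=1/(6Q^2)$ and $R=6Q^{10}$. Let $w_0,\dots,w_s$ be the unit vertices of a regular simplex in $W_j$, with $\sum_aw_a=0$. Its inradius is $1/s$. Fix $p_0\in\mathcal T$ and replace it by the points
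$$p_a'=p_0+RG_jw_a,\qquad a=0,\dots,s.$$
These satisfy $|p_a'|,|Fp_a'|\le Q+6Q^{12}\le Q^{13}$, and
$$\Pi p_a'=\Pi p_0,\qquad \Pi Fp_a'=\Pi Fp_0+Rw_a.\tag{4}$$

For $p\ne p_0$, let $\bar\lambda^p$ be the point mass at $p$. Let $\bar\lambda^{p_0}$ be uniform on the points $p_a'$. By (4), $\bar\lambda^p$ has mean projected velocity $\Pi Fp$, and all points in its support project to $\Pi p$.

Now take a maneuver $(p,v)$ with path $\phi$. The vector $\Pi v(t)/(\varepsilon R)$ lies in $W_j$ and has norm at most $1/Q\le1/s$. It therefore equals $\sum_a\mu_a(t)w_a$ for a probability vector $\mu(t)$, which we place on the points $p_a'$. Define
$$\lambda(t)=(1-\varepsilon)\bar\lambda^{p(t)}+\varepsilon\mu(t).$$
By (4), the path of this plan satisfies
$$\dot\zeta=(1-\varepsilon)\Pi Fp+\varepsilon\Pi Fp_0+\Pi v=\Pi\dot\phi+\varepsilon\Pi F(p_0-p).$$
Thus $|\zeta-\Pi\phi|\le2\varepsilon Q$. The terminal term of the defect is at most $|\phi(T)|+2\varepsilon Q$, and the integrand is
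$$(1-\varepsilon)|\zeta-\Pi p|+\varepsilon|\zeta-\Pi p_0|\le|\phi-p|+4\varepsilon Q .$$
The defect increases by at most $6\varepsilon Q=1/Q$. ∎

Alternating the two lemmas gives the main result.

**Theorem III.4.** *Let Assumption II.1 hold, let $(F,B)$ be controllable, and let $K$ be given by (3). There is an explicit set $\mathcal T\subset\mathcal B_K(0)$ of at most $k+1$ points, depending only on $F$, $B$ and $\Lambda$, with the following property. Suppose that $x_e$, $u_e$ and $\rho>0$ satisfy $\mathcal B_{K\rho}(x_e)\subseteq\mathbb X$, $\mathcal B_{K\rho}(u_e)\subseteq\mathbb U$, and*
$$|f(x_e+\rho p)+Bu_e-\rho Fp|\le\Lambda\rho/12\qquad\text{for all }p\in\mathcal T.\tag{5}$$
*Then $\mathcal D=x_e+\rho\mathcal T$ certifies a safe set with $\mathcal B_\rho(x_e)\subseteq\mathcal S\subseteq\mathcal B_{K\rho}(x_e)$.*

*Proof.* 1) *Template.* Put $Q_i=Q_0^{13^i}$. Since $\Pi_{V_\nu}=0$, the template $\{0\}$ admits a one-piece $V_\nu$-plan of defect zero from every $|x|\le1$.

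Suppose that a $Q_i$-template admits $V_{\nu-i}$-plans with at most $Q_i$ pieces from all these points. Lemmas III.2 and III.3 then give a $Q_{i+1}$-template that admits $V_{\nu-i-1}$-plans with at most $Q_{i+1}$ pieces. The defects increase by at most $2/Q_i$.

After $\nu-1$ steps, the template $\mathcal T$ has at most $1+\sum_j\dim W_j=k+1\le n$ points. One more application of Lemma III.2 gives a $V_1$-maneuver from every $|x|\le1$ with
$$J\le\sum_i\frac2{Q_i}\le\frac3{Q_0}\le\frac1{12\Lambda}.\tag{6}$$
It has $|v|\le Q_{\nu-1}^7$. Hence $|B^+v|\le K$ and $|\phi|+1/2\le K$.

2) *Tracking.* Take one of these maneuvers, and let a curve $\chi$ satisfy
$$|\chi(0)-\phi(0)|\le\tfrac1{100},\qquad|\dot\chi-\dot\phi|\le\Lambda|\chi-p|+\Lambda/12.\tag{7}$$
Since $\Lambda T=1$, Grönwall's inequality gives
$$|\chi(t)-\phi(t)|\le\mathrm e\Big(\tfrac1{100}+\Lambda\int_0^T|\phi-p|+\tfrac1{12}\Big).$$
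Even after adding $|\phi(T)|$, the right side is at most $\mathrm e(\frac1{100}+\Lambda J+\frac1{12})<\frac12$. Therefore
$$|\chi(t)-\phi(t)|\le\tfrac12\ \text{ on }[0,T],\qquad|\chi(T)|\le\tfrac12.\tag{8}$$

3) *Safe set.* Choose a finite $\frac1{100}$-net $\{x_i\}$ of the unit ball. Put $C_i=x_e+\rho(\mathcal B_1(0)\cap\mathcal B_{1/100}(x_i))$. On $C_i$ use the input $u_e+\rho B^+v(t)$, where $(p,v)$ is the maneuver from $x_i$.

For any motion from $C_i$, the curve $\chi=(x-x_e)/\rho$ satisfies (7). This follows from (5) and from (2) at the sample $x_e+\rho p(t)$. By (8), the motion stays in $\mathcal B_{K\rho}(x_e)$ and ends in $\mathcal B_{\rho/2}(x_e)$. Lemma III.1 applies. ∎

Condition (5) involves only measured values. Each intervention lasts at most $1/\Lambda$ and ends in the interior of $\mathcal S$, where the learning controller can resume.

**Corollary III.5.** *Under Assumptions II.1 and II.3, $N^*(L)\le k+1$ for every $L\ge L_0$.*

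*Proof.* Take $F=Df(x_e)$. The left side of (5) is $o(\rho)$, while $\mathcal T$ and $K$ do not depend on $\rho$. All hypotheses therefore hold for small $\rho$. ∎

**Remark III.6.** If $A=Df(x_e)$, the template is computed from the linear model alone. For a triple integrator it has the form $\{(0,R_1,0),(0,-R_1,\pm R_2)\}$ with $R_2\gg R_1\gg1$.

The theorem also applies at large scales, without differentiability. Suppose that there are no constraints, $(A,B)$ is controllable, and the true $d$ is bounded. Then (5) holds with $F=A$, $x_e=0$ and $u_e=0$ for all large $\rho$. Every ball then lies in a safe set certified by $k+1$ samples.

### D. Safe sets along trajectories

Under constraints, states far from an equilibrium can be certified by sampling along a recovery trajectory. Let $f$ have a $\kappa$-Lipschitz Jacobian, with $\kappa>0$, and let $0<\tau\le1/(8n\Lambda)$. Consider a trajectory $(\bar x,\bar u)$ of (1) on $[0,M\tau]$ with bounded input and the following properties.

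- It closes up: $\bar x(M\tau)=\bar x(j\tau)$ for some $j<M$.
- For some $\mu>0$, we have $\mathcal B_\mu(\bar x(t))\times\mathcal B_\mu(\bar u(t))\subseteq\mathbb X\times\mathbb U$, and $|f(x)+Bu|\le\beta$ on these sets.
- On each window $[j\tau,(j+1)\tau]$, the system $\dot\eta=Df(\bar x)\eta+B\omega$ can be steered from $0$ to any unit vector with $|\eta|,|\omega|\le\Gamma$, where $\Gamma\ge1$.

**Theorem III.7.** *Under Assumption II.1 and these conditions, put $\rho=\min\{\mu/(3\Gamma),\ \Lambda/(\kappa\Gamma^2)\}$. Then at most $4nM(1+\beta\tau/\rho)$ samples certify a safe set containing all the balls $\mathcal B_\rho(\bar x(j\tau))$.*

*Proof.* Fix a window and one of the $2n$ signed coordinate vectors $\sigma$. Let $(\eta,\omega)$ steer to $\sigma$. With $s=\rho/\sqrt n$, put $\psi=\bar x+s\eta$ and $u=\bar u+s\omega$. This input is admissible, and Taylor's formula gives
$$|\dot\psi-f(\psi)-Bu|\le\kappa s^2\Gamma^2/2\le\Lambda\rho/2 .$$
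The curve $\psi$ has length at most $\beta\tau+\rho/2$. Choose at most $2\beta\tau/\rho+2$ samples on it, so that each of its points is within $\rho/4$ of a sample. Summing over windows and $\sigma$ gives the stated count.

Consider a motion under $u$ from $\bar x(j\tau)+e$, with $|e|\le\rho$. Put $\Delta=x-\psi-e$. Applying (2) at a sample nearest to $\psi(t)$ gives
$$|\dot\Delta|\le\Lambda(|x-\psi|+\rho/4)+\Lambda\rho/4+\Lambda\rho/2\le\Lambda|\Delta|+2\Lambda\rho .$$
Hence $|\Delta|\le2\rho(\mathrm e^{\Lambda\tau}-1)\le\rho/(2n)$. The motion stays within $3\Gamma\rho\le\mu$ of $\bar x$.

Choose $\sigma$ with $\sigma^\top e\le-|e|/\sqrt n$. Since $n\ge2$,
$$|e+s\sigma|^2\le|e|^2-2\rho|e|/n+\rho^2/n\le\rho^2(1-1/n).$$
Thus $|e+s\sigma|\le\rho-\rho/(2n)$, and the motion ends in $\mathcal B_\rho(\bar x((j+1)\tau))$. Apply Lemma III.1 to the union of these balls, with one compact piece for each pair $(j,\sigma)$. ∎

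For $\tau=1/(8n\Lambda)$ and duration $D=M\tau$, the count is $4nD(8n\Lambda+\beta/\rho)$. The gain $\Gamma$ depends on $\tau$ and can be exponential in $n$ for long chains of integrators. This theorem is an existence statement, since its samples are placed using the true plant.

## IV. Necessary numbers of samples

Throughout this section Assumption II.1 holds. Write
$$Z=(\operatorname{range}B)^\perp,\quad\Pi=\Pi_{\operatorname{range}B},\quad g=\Pi f,\quad r(x)=\operatorname{dist}(x,\mathcal D),\quad c=L-L_0 .$$
Let $\ell>0$ be a Lipschitz constant of $g$. The threshold mentioned in the introduction is the condition $c>\ell$. A sample $p$ is a *rest sample* if $g(p)=0$.

We use one covering estimate. For $j\ge2$ and $\theta\le\pi/2$,
$$\text{covering the unit sphere of }\mathbb R^j\text{ by caps of angle }\theta\text{ takes at least }2(\sin\theta)^{1-j}\text{ caps.}\tag{9}$$
Indeed, substituting $\sin t=\sin\theta\sin s$ in $\int_0^\theta\sin^{j-2}t\,dt$ shows that a cap has at most $(\sin\theta)^{j-1}$ times the area of a hemisphere.

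### A. Arbitrary safe sets

A unit vector $\xi\in Z$ is a *contact normal* at $x\in\mathcal S$ if $\xi^\top(y-x)\le o(|y-x|)$ as $y\to x$ in $\mathcal S$. It is an outward direction in which the input has no effect.

**Lemma IV.1.** *Let $\mathcal D$ certify $\mathcal S$.*

*(a) Every contact normal $\xi$ at $x$ satisfies $\xi^\top g(x)\le-c\,r(x)$.*

*(b) Let $\pi$ be the orthogonal projector onto a subspace $E\subseteq Z$. Every boundary point of $\pi\mathcal S$ in $E$ has the form $\pi x$, with $x\in\mathcal S$ and $c\,r(x)\le|\pi g(x)|$.*

*Proof.* (a) The plant $f+c\,r\,\xi$ is consistent, so it has a trajectory from $x$ that stays in $\mathcal S$. Along it, $|x(t)-x|=O(t)$ and
$$\xi^\top(x(t)-x)=t\,(\xi^\top g(x)+c\,r(x))+o(t).$$
The coefficient of $t$ cannot be positive.

(b) Let $y_j\in E\setminus\pi\mathcal S$ tend to the boundary point. Let $x_j$ minimize $|\pi x-y_j|$ over $\mathcal S$. Then $\pi x_j$ tends to the same point, and the direction of $y_j-\pi x_j$ is a contact normal at $x_j$. By (a), $c\,r(x_j)\le|\pi g(x_j)|$. Pass to a convergent subsequence. ∎

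**Theorem IV.2.** *If $c>\ell$, then $N^*(L)\ge k+1$. If Assumption II.3 also holds, then $N^*(L)=n-m+1$.*

*Proof.* Suppose that at most $k$ samples certify $\mathcal S$. Let $\xi\in Z$ be a unit vector with $\xi^\top g(p)\ge0$ for all samples. We claim that every maximizer of $\xi^\top x$ over $\mathcal S$ is a rest sample.

The consistent plant $f+c\,r\,\xi$ satisfies $\frac d{dt}\xi^\top x\ge(c-\ell)r(x)$. A trajectory that starts at a maximizer and stays in $\mathcal S$ must therefore remain in the finite set $\mathcal D$. It is constant, so $g$ vanishes there. This proves the claim.

Such a $\xi$ exists, because $k$ vectors cannot positively span $Z$. Hence there is a rest sample, and the subspace
$$E=\{\xi\in Z:\ \xi^\top g(p)=0\text{ for all }p\in\mathcal D\}$$
is nonzero. Apply the claim to two opposite unit vectors in $E$. Since $\mathcal S$ has interior, this gives two distinct rest samples. Consequently $\dim E\ge2$.

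For this subspace, $|\pi g(x)|\le\ell\,r(x)$. Lemma IV.1(b) then places the boundary of $\pi\mathcal S$ in the finite set $\pi\mathcal D$. But a compact set with interior in dimension at least two has infinite boundary. This proves the lower bound, and Corollary III.5 gives equality. ∎

### B. Convex and smooth safe sets

Call a safe set *standard* if it is convex, or if it is an $n$-dimensional submanifold with $C^1$ boundary and nonzero Euler characteristic. This includes ellipsoids, polytopes, and compact contractible regular superlevel sets of $C^1$ barrier functions.

We use the following classical fact. *A continuous, nowhere vanishing vector field $h$ on a standard set is, at some boundary point, a positive multiple of an outward normal.*

For a convex set, apply Brouwer's theorem to $x\mapsto\operatorname{proj}_{\mathcal S}(x+h(x))$. For a smooth set, suppose the statement fails. Then on the boundary $h/|h|$ is homotopic to the inward normal. By Hopf's theorem [18, §6], the inward normal has degree $(-1)^n$ times the Euler characteristic; the $C^1$ case follows by smoothing. But $h/|h|$ extends over $\mathcal S$, so its degree is zero.

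**Theorem IV.3.** *If $c>\ell$ and $\mathcal D$ certifies a standard safe set, then*
$$|\mathcal D|\ge2\,(c/\ell)^{k-1}.$$
*Under Assumption II.3, even with controllability weakened to stabilizability, $O(L^{k-1})$ samples certify an ellipsoid.*

*Proof.* 1) *Lower bound.* The case $k=1$ follows from Theorem IV.2, so let $k\ge2$. Put $\theta=\arcsin(\ell/c)$. By (9), it suffices to show that every unit vector $e\in Z$ is within angle $\theta$ of a nonzero measured velocity $g(p)$.

Suppose this fails for some $e$, and define the $Z$-valued field
$$h(x)=g(x)-c\,r(x)\,e .$$
If $h(x)=0$ and $r(x)>0$, a nearest sample satisfies $|g(p)-c\,r(x)e|\le\ell\,r(x)$. Then $g(p)$ is nonzero and within angle $\theta$ of $e$, which was excluded. So $h$ vanishes only at rest samples. Lemma IV.1(a) gives
$$\xi^\top h(x)\le0\quad\text{for every contact normal }\xi\text{ at }x.\tag{10}$$

We remove the zeros while preserving (10). Choose $\varepsilon>0$ so that the balls $\mathcal B_\varepsilon(p)$ about the rest samples are disjoint and $r(x)=|x-p|$ on each. At a point $x\ne p$ of such a ball, $|g(x)|\le\ell\,r(x)<c\,r(x)$. There is therefore no contact normal at $x$.

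Choose a unit vector $e_p\in Z$ with $\xi^\top e_p\ge0$ for all contact normals $\xi$ at $p$. If there are none, any choice works. Otherwise, in the smooth case take the unique contact normal. In the convex case normalize $\Pi(p-x^\circ)$, where $x^\circ$ is an interior point.

Since $k\ge2$, there is a path $\gamma_p:[0,\varepsilon]\to Z$ of unit vectors from $e_p$ to $e$. On $\mathcal B_\varepsilon(p)$, redefine
$$h(x)=g(x)-c\,\varepsilon\,\gamma_p(|x-p|).$$
The new field is continuous and satisfies (10). It vanishes nowhere, because $|g|\le\ell\varepsilon<c\varepsilon$ on these balls.

By the classical fact, $h$ is somewhere a positive multiple of an outward normal. That normal lies in $Z$, so it is a contact normal. This contradicts (10).

2) *Upper bound.* Let $F=Df(x_e)$. A quadratic Lyapunov function for a stabilizing feedback gives $P\succ0$ and $\alpha>0$ such that $\chi^\top PF\chi\le-3\alpha$ on
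$$\Sigma=\{\chi:\ \chi^\top P\chi=1,\ B^\top P\chi=0\}.$$
Put $\delta=\alpha/(\|P\|^{1/2}(\Lambda+\|F\|))$. The set $\Sigma$ is an ellipsoidal surface of dimension $k-1$, so it has a $\delta$-net $\mathcal T$ with $O(L^{k-1})$ points. Sample at $x_e+\rho\mathcal T$.

For a consistent plant, write $\tilde f_\rho(\chi)=(\tilde f(x_e+\rho\chi)+Bu_e)/\rho$. For small $\rho$, we have $|\tilde f_\rho(p)-Fp|\le\alpha/\|P\|^{1/2}$ on $\mathcal T$. Hence, whenever $\chi^\top P\chi=1$,
$$\chi^\top P\tilde f_\rho(\chi)\le\chi^\top PF\chi+\alpha+\alpha\operatorname{dist}(\chi,\mathcal T)/\delta .$$
The right side is continuous, independent of $\rho$, and at most $-\alpha$ on $\Sigma$. By compactness, it is less than $\gamma|B^\top P\chi|^2$ on $\{\chi^\top P\chi=1\}$ for some $\gamma>0$.

The feedback $u=u_e-\gamma B^\top P(x-x_e)$ therefore makes $\{(x-x_e)^\top P(x-x_e)\le\rho^2\}$ invariant for all consistent plants. The constraints hold for small $\rho$. ∎

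### C. Uncontrollable modes

For linear true plants, we can also determine the order of $N^*(L)$ when controllability fails.

**Theorem IV.4.** *Let $f(x)=Fx$, and let the origin be interior to $\mathbb X\times\mathbb U$. Suppose that $(F,B)$ is stabilizable and that its controllable subspace has codimension $q\ge1$. Then $N^*(L)=\Theta(L^{q-1})$.*

*Proof.* 1) *Lower bound.* We may assume $q\ge2$ and $c>\ell$. Let $E$ be the orthogonal complement of the controllable subspace. Then $|\pi g(x)|=|\pi g(\pi x)|\le\ell|\pi x|$. By Lemma IV.1(b), every boundary point $z$ of $\pi\mathcal S$ satisfies
$$c\operatorname{dist}(z,\pi\mathcal D)\le\ell|z|.\tag{11}$$

This inequality fails on a small punctured ball about $0$, which is connected. The true plant carries each nonzero point of $\pi\mathcal S$ into that punctured ball, since its uncontrollable part is stable. The punctured ball therefore lies in $\pi\mathcal S$.

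Every ray from $0$ in $E$ thus meets the boundary at a nonzero point. By (11), the ray is within angle $\arcsin(\ell/c)$ of a nonzero point of $\pi\mathcal D$. Now (9) gives $|\mathcal D|\ge2(c/\ell)^{q-1}$.

2) *Upper bound.* Choose linear coordinates in which
$$\dot y=F_1y+F_{12}z+B_1u,\qquad\dot z=F_2z,$$
with $(F_1,B_1)$ controllable and $z^\top F_2z\le-\alpha|z|^2$ for some $\alpha>0$. After multiplying $\Lambda$ by a constant, all consistent plants are $\Lambda$-Lipschitz in these coordinates. In particular $\alpha\le\|F\|\le\Lambda$. Set
$$\delta=\alpha/(14\Lambda),\qquad\Lambda'=48\Lambda/\delta,\qquad T=1/\Lambda'.$$

Take the template and maneuvers from the proof of Theorem III.4 for $(F_1,B_1,\Lambda')$. If $B_1$ is onto, the template is $\{0\}$. Let $\{z_j\}$ be a $\delta$-net of the unit sphere in $\mathbb R^q$ with $O(L^{q-1})$ points. Sample at all points $(\delta p,z_j)$ with $p\in\mathcal T$.

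Let $C=\{|y|\le\delta,\ |z|\le1\}$. From a point of $C$, select a nearest $z_j$ and the maneuver assigned to $y/\delta$. Apply $u=\delta B_1^+v$.

While $|z|\le2$, inequality (2) at $(\delta p(t),z_j)$ shows that $\chi=y/\delta$ satisfies
$$|\dot\chi-\dot\phi|\le\Lambda|\chi-p|+4\Lambda/\delta .$$
This implies (7) with $\Lambda'$ in place of $\Lambda$. On that time interval, (6) and (8) give $\int|y-\delta p|\le\delta T$. Inequality (2) also gives
$$|\dot z-F_2z_j|\le\Lambda(|y-\delta p|+|z-z_j|).\tag{12}$$
Hence $z$ moves by at most $5\Lambda T<\delta$. So $|z|<2$ throughout $[0,T]$, and $|y(T)|\le\delta/2$.

If $|z(0)|\le1-\delta$, the motion ends in $C$. Otherwise $|z-z_j|\le3\delta$ and $|z|\ge1/2$ throughout. Then (12) gives $|\dot z-F_2z|\le\Lambda|y-\delta p|+6\Lambda\delta$, and
$$|z(T)|-|z(0)|\le T(-\alpha/2+7\Lambda\delta)=0 .$$
The motion again ends in $C$.

By linearity, the samples, sets and inputs can be scaled down to meet the constraints. Lemma III.1 completes the proof. ∎

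### D. Size of the safe set

**Proposition IV.5.** *Let $k\ge2$, $c\ge2\ell$ and $g(x_e)=0$. If $\mathcal D$ certifies a set with $\mathcal B_a(x_e)\subseteq\mathcal S\subseteq\mathcal B_b(x_e)$, where $a>0$, then*
$$|\mathcal D|\ge2\max\Big\{\Big(\frac{ca}{\ell b}\Big)^{k-1},\ \exp\frac{(k-1)a^2}{18b^2}\Big\}.$$

*Proof.* Take $x_e=0$, so that $|g|\le\ell b$ on $\mathcal S$. Every ray from $0$ in $Z$ meets the boundary of $\Pi\mathcal S$ at distance at least $a$. By Lemma IV.1(b), that point is within $\ell b/c$ of $\Pi\mathcal D$. If $\ell b<ca$, the first bound follows from (9). Otherwise it follows from Theorem IV.2.

For a unit vector $\xi\in Z$, let $x$ maximize $\xi^\top x$ over $\mathcal S$, and let $p$ be a nearest sample. Lemma IV.1(a) gives $r(x)\le b/2$ and $\xi^\top g(p)\le-(c-\ell)r(x)$. Also $\xi^\top p\ge a-r(x)$.

The vector $y_p=\Pi p-g(p)/(c-\ell)$ therefore satisfies $\xi^\top y_p\ge a$ and $|y_p|\le2|p|\le3b$. The caps of angle $\arccos(a/(3b))$ about the directions of the nonzero $y_p$ thus cover the unit sphere of $Z$. The second bound follows from (9). ∎

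With $k+1$ samples, the ratio $b/a$ must therefore be at least a constant times $\max\{c/\ell,\sqrt{k/\log k}\}$.

### E. Example: A convoy

Consider 20 individually actuated vehicles, each a double integrator in coordinates relative to a moving reference. Let the origin be interior to the constraints. Suppose that the model is exact, but that we only know the model error, which may couple all 40 states, to be 3-Lipschitz.

Here $k=20$, $L_0=0$ and $\ell=1$. Any ellipsoid, polytope or other standard safe set, however small, requires at least $2\cdot3^{19}>2\times10^9$ samples. Without a restriction on shape, the minimum is exactly 21.

## V. Conclusion

Near an interior equilibrium with controllable linearization, $n-m+1$ samples certify a safe set against any Lipschitz bound. For large bounds this number is optimal, whereas convex safe sets need order $L^{n-m-1}$ samples. For stabilizable linear plants, the growth in $L$ is determined by the number of uncontrollable modes alone. The savings come from a safe controller that spends nearly all of its time close to measured states.

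These results concern the amount of data, and the construction pays for them with fast switching and thin sets. Two questions remain open here: the best ratio of radii for a given number of samples, and whether the samples can be collected safely in closed loop.

## References

[1] K. P. Wabersich and M. N. Zeilinger, "Scalable synthesis of safety certificates from data with application to learning-based control," *European Control Conference*, 2018. arXiv:1711.11417.

[2] J. F. Fisac et al., "A general safety framework for learning-based control in uncertain robotic systems," *IEEE Trans. Automat. Control*, 2019.

[3] M. Korda, "Computing controlled invariant sets from data using convex optimization," arXiv:1912.03256.

[4] J. J. Choi et al., "Data-driven Hamiltonian for direct construction of safe set from trajectory data," arXiv:2504.03233.

[5] B. Samari, A. Abate, A. Girard, M. Zamani, A. Nejati and A. Lavaei, "Data-driven formal methods for complex dynamical systems: A survey," arXiv:2607.27908.

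[6] E. Dietrich, R. Devonport, S. Tu and M. Arcak, "Data-driven reachability with scenario optimization and the holdout method," arXiv:2504.06541.

[7] J. Liu, I. Tabbara, H. Sibai and E. Mallada, "On the limits of sampling-based reachability: Geometry, dynamics, and sample complexity," arXiv:2607.18606.

[8] R. Siegelmann and E. Mallada, "Data-driven practical stabilization of nonlinear systems via chain policies: Sample complexity and incremental learning," preprint, 2025.

[9] A. Alavi, M. Zamani and S. Jafarpour, "Scalable neural safety certification via monotonicity," arXiv:2611.11119.

[10] A. Koochakzadeh and J. G. Makin, "Sharp sample complexity for Lyapunov-based control of unknown systems," arXiv:2612.00518.

[11] H. J. van Waarde, J. Eising, H. L. Trentelman and M. K. Camlibel, "Data informativity: A new perspective on data-driven analysis and control," *IEEE Trans. Automat. Control*, 2020.

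[12] K. P. Wabersich and M. N. Zeilinger, "A predictive safety filter for learning-based control of constrained nonlinear dynamical systems," *Automatica*, 2021.

[13] V. Jurdjevic and I. Kupka, "Polynomial control systems," *Math. Ann.*, 1985.

[14] N. N. Petrov, "Local controllability of autonomous systems," *Differ. Uravn.*, 1968.

[15] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, 1983.

[16] M. D. Kvalheim and D. E. Koditschek, "Necessary conditions for feedback stabilization and safety," arXiv:2106.00215.

[17] M. de Sa and A. D. Ames, "Topological obstructions to the existence of control barrier functions," arXiv:2603.18422.

[18] J. Milnor, *Topology from the Differentiable Viewpoint*, 1965.
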